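# Sharp Accuracy Thresholds for Finite-Family Matrix Learning Without the Transpose

Claude

*Autonomous unpublished manuscript*

## Abstract

Amsel et al. showed that $\tilde O(\sqrt{\log|\mathcal F|})$ products with $A$ and $A^{\mathsf T}$ suffice to select a member of a finite family $\mathcal F$ whose Frobenius distance to $A$ is within a constant factor of the optimum, $\mathrm{OPT}$. Without $A^{\mathsf T}$, the worst-case cost rises to $\Theta(\log|\mathcal F|)$. We determine the accuracy at which the square-root bound survives the loss of the transpose.

Let $\nu$ be the Frobenius distance from $A$ to the normal matrices. For every fixed $\epsilon>0$, we show that $O(\sqrt{\log|\mathcal F|})$ products with $A$ alone achieve error
$$(1+\epsilon)\sqrt{(\mathrm{OPT}+\sqrt2\,\nu)^2+2\nu^2},$$
and that replacing $1+\epsilon$ by $1-\epsilon$ requires $\Omega(\log|\mathcal F|)$ products. In particular, a normal target can be learned to factor $1+\epsilon$ at the square-root rate with no transpose.

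When the family is normal and the target is arbitrary, the cost jumps at approximation factor $\sqrt{2+\sqrt2}\approx1.848$. It is $\Theta(\sqrt{\log|\mathcal F|})$ for every fixed larger factor, and $\Theta(\log|\mathcal F|)$ for every fixed smaller factor above $1$. All bounds concern worst-case query complexity for algorithms that output a member of $\mathcal F$. Running time is not restricted.

## 1 Introduction

How much is lost when a matrix can be applied to vectors but its transpose cannot? We call $x\mapsto Ax$ a *forward query* and $x\mapsto A^{\mathsf T}x$ a *transposed query*. Physical experiments, finite-difference Jacobians and existing PDE solvers often supply only the first kind. This has prompted work on operator learning without the adjoint [BHOT24] and on the limits of transpose-free computation [HHT26, DEM26, CEM+26].

### 1.1 Matrix Approximation Without the Transpose

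We study the question for the general learning problem of Amsel et al. [AAC+25].

**Problem 1.** Given a finite family $\mathcal F\subset\mathbb R^{n\times n}$ and query access to $A\in\mathbb R^{n\times n}$, output $\tilde B\in\mathcal F$ whose error $\|A-\tilde B\|_F$ is comparable to $\mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|_F$. The output has *approximation factor* $\gamma$ if its error is at most $\gamma\cdot\mathrm{OPT}$.

With both kinds of queries, [AAC+25] obtains factor $3+\epsilon$ at cost $\tilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$. An update to that paper reports an improvement of the factor to $1+\epsilon$. With forward queries alone, the same paper proves that the cost of a constant factor is $\Theta(\log|\mathcal F|)$.

Its hard instance has a single nonzero row and is far from normal. At the other extreme, a symmetric target has no use for transposed queries. Between these cases the answer is unclear, even for orthogonal $A$. There, computing $A^{\mathsf T}b$ means solving a perfectly conditioned linear system, which takes $\Omega(n)$ forward queries [DEM26]. So the two-sided algorithm cannot be simulated query by query. This leads to our question:

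*What is the best accuracy achievable with about $\sqrt{\log|\mathcal F|}$ forward queries?*

### 1.2 Our Contributions

We answer it with upper and lower bounds whose accuracy constants match. Define
$$\nu=\min_{N\in\mathbb R^{n\times n}:\ NN^{\mathsf T}=N^{\mathsf T}N}\|A-N\|_F,\qquad \Phi(a,b)=\sqrt{(a+\sqrt2\,b)^2+2b^2},\qquad \gamma_*=\sqrt{2+\sqrt2}.$$
Note that $a+b\le\Phi(a,b)\le a+2b$ for $a,b\ge0$.

**Upper Bound.** In Section 2 we prove the following.

**Theorem 1.** For every $\epsilon\in(0,1)$ there is an algorithm that, for any $A$ and any finite $\mathcal F$, makes $O(\sqrt{\log|\mathcal F|}\,\epsilon^{-3}\log^4(2/\epsilon))$ forward queries and no transposed queries. With probability at least $9/10$, its output $\tilde B\in\mathcal F$ satisfies:

1. $\|A-\tilde B\|_F\le(1+\epsilon)\,\Phi(\mathrm{OPT},\nu)$.
2. If every member of $\mathcal F$ is normal, then $\|A-\tilde B\|_F\le(1+\epsilon)\,\gamma_*\,\mathrm{OPT}$.

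If $A$ is promised to be normal, then $O(\sqrt{\log|\mathcal F|}\,\epsilon^{-2}\log^4(2/\epsilon))$ forward queries give factor $1+\epsilon$. All of these guarantees can also be obtained from $\sqrt{\log|\mathcal F|}\cdot\mathrm{poly}(1/\epsilon)$ non-adaptive Gaussian forward queries.

The algorithm is not told $\mathrm{OPT}$ or $\nu$. It solves minimization problems over the normal matrices, and we make no claim about its running time.

**Lower Bound.** Neither guarantee can be improved by any constant factor without giving up the whole quadratic saving. A small number of transposed queries does not change this. In Section 4 we prove:

**Theorem 2.** Fix $a,b>0$ and $\eta\in(0,1)$. There is a constant $C_0$, depending only on $a/b$ and $\eta$, with the following property. For all integers $m,t\ge0$, each statement below holds for some $n$, some family $\mathcal F\subset\mathbb R^{n\times n}$ with $\log|\mathcal F|\le C_0(m+1)(t+1)$, and some random $A$. Here $\tilde B\in\mathcal F$ is the output of any adaptive randomized algorithm that makes at most $m$ forward and $t$ transposed queries.

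1. We always have $\mathrm{OPT}\le a$ and $\nu\le b$, but $\|A-\tilde B\|_F\ge(1-\eta)\Phi(a,b)$ with probability at least $9/10$.
2. All members of $\mathcal F$ are symmetric, and $\|A-\tilde B\|_F\ge(1-\eta)\gamma_*\mathrm{OPT}>0$ with probability at least $9/10$. The same holds with "orthogonal" in place of "symmetric".

Taking $t=0$ gives the $\Omega(\log|\mathcal F|)$ forward query bounds. The two theorems locate a sharp transition.

**Corollary 1.** Fix $\gamma>1$, and consider Problem 1 for arbitrary $A$ and families of normal matrices. The worst-case number of forward queries needed for factor $\gamma$, with success probability $9/10$, is
$$\Theta(\log|\mathcal F|)\quad\text{if }\gamma<\gamma_*,\qquad\qquad\Theta(\sqrt{\log|\mathcal F|})\quad\text{if }\gamma>\gamma_*.$$
The same is true for families of symmetric matrices.

**Beyond Finite Families.** Section 3 applies the covering argument of [AAC+25] to Theorem 1.

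**Corollary 2.** Let $A$ be normal, let $\mathcal L$ be any $q$-dimensional linear space of matrices, and let $\epsilon,\beta\in(0,1)$. With $O(\sqrt{q\log(2/\beta)}\,\epsilon^{-2}\log^4(2/\epsilon))$ forward queries one can find $\tilde B\in\mathcal L$ such that, with probability at least $9/10$,
$$\|A-\tilde B\|_F\le(1+\epsilon)\min_{B\in\mathcal L}\|A-B\|_F+\beta\|A\|_F.$$

### 1.3 Additional Related Work

**Forward-Only Learning.** The closest work is [AAC+25]. Its $O(\log|\mathcal F|/\epsilon^2)$ bound is the best previous forward-only bound we know of for general finite families, even for orthogonal targets. Our hard instances are block versions of its hidden-row example, calibrated to meet the upper bound exactly.

Boullé, Halikias, Otto and Townsend [BHOT24] study forward-only recovery of low-rank matrices that are nearly symmetric. Gallmeier and Otto [GO26] treat approximations whose rows lie in low-dimensional subspaces known in advance. We use normality to *construct* a suitable row space from forward queries.

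**Other Transpose-Free Problems.** Halikias, Hochstenbach and Townsend [HHT26] prove barriers for low-rank approximation and norm estimation. For linear systems, normality does not remove the barrier: the forward complexity depends on where the eigenvalues lie and can be $\Omega(n)$ [DEM26, CEM+26]. Theorem 1 places no condition on the eigenvalues.

**Techniques.** Lemma 3 below is a form of the known Schatten-class Fuglede theorem [Wei81, AD89, Shu96]; see [PSTZ25] for a recent account. We include a short proof by the classical method of rotations. What is new is its use to choose queries, in Lemmas 4 and 5. We also use the randomized range finder [HMT11] and the idea of deflating before trace estimation [MMMW21].

### 1.4 Notation

We assume $|\mathcal F|\ge3$ and write $K=\ln|\mathcal F|$. Let $B^*$ be an optimal member of $\mathcal F$ and $A^\natural$ a real normal matrix nearest to $A$. For a subspace $U$, let $P_U$ be the orthogonal projector onto it, and let $P_U^\perp=I-P_U$.

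We write $\sigma_i(X)$ for singular values in decreasing order, $\|X\|_2$ for the spectral norm, $\|X\|_{S_p}$ for the Schatten $p$-norm, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The letter $C$ denotes universal constants that may change from line to line.

## 2 Finite Family Approximation from Forward Queries

We first assume that a coarse normal approximation to $A$ is known. Section 2.5 shows how to find one.

### 2.1 Proof Overview

Suppose $N$ is normal and close to $A$. Forward queries reveal the dominant column space $U$ of $A-N$. The remainder $P_U^\perp(A-N)$ has small spectral norm, so a short sketch estimates its inner products with all candidates at once. The difficulty is the block $P_U(A-N)$, which a two-sided algorithm would read with transposed queries.

For normal $B$, the difference $B-N$ and its transpose are related by an entrywise change of phases in the eigenbases of $N$ and $B$. These phases depend on $B$. Nevertheless, we find one subspace $W$, not much larger than $U$ and depending only on $N$ and $U$, that works for every normal $B$: the part of $B-N$ with columns in $U$ is carried to a part with rows almost in $W$. Forward queries can read $(A-N)P_W$.

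One block of $A-N$ then remains unknown. We show that its norm is at most about $\sqrt2\,\nu$, which gives $\Phi$. For a normal candidate, we show that this block carries at most about half of the squared distance to our surrogate for $A$, which gives $\gamma_*$.

### 2.2 Sketching Tools

We use two standard facts. Throughout, $G$ denotes an $n\times\ell$ matrix of fresh independent $\mathcal N(0,1)$ entries.

**Fact 1** ([KL17]). The empirical covariance $\hat\Sigma$ of $\ell$ samples from $\mathcal N(0,\Sigma)$ satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_2\le C\big(\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/\ell}+\operatorname{tr}\Sigma/\ell\big).$$

**Fact 2** (Hanson–Wright; see [RV13]). For any $Q\in\mathbb R^{n\times n}$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|\operatorname{tr}(G^{\mathsf T}QG)/\ell-\operatorname{tr}Q|\le C\big(\|Q\|_F\sqrt{u/\ell}+\|Q\|_2\,u/\ell\big).$$

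**Lemma 1 (Range finder).** Suppose $\lambda>0$, $d\ge1$, and $\sum_i\sigma_i(X)^2/(\sigma_i(X)^2+\lambda)\le d$. Let $Y=XG/\sqrt\ell$ with $\ell\ge Cd$. With probability at least $0.99$,
$$\tfrac12(XX^{\mathsf T}+\lambda I)\preceq YY^{\mathsf T}+\lambda I\preceq\tfrac32(XX^{\mathsf T}+\lambda I).\tag{1}$$
On this event, for every $i\ge0$, the span $U$ of the top $\min(i,\operatorname{rank}Y)$ left singular vectors of $Y$ satisfies
$$\|P_U^\perp X\|_2^2\le2(\sigma_{i+1}(Y)^2+\lambda)\le3(\sigma_{i+1}(X)^2+\lambda).$$

*Proof.* Apply Fact 1 and Markov's inequality to the columns of $(XX^{\mathsf T}+\lambda I)^{-1/2}XG$. Their covariance has norm at most $1$ and trace at most $d$, so (1) follows. For the last display, compress the left inequality of (1) to $U^\perp$, and compare eigenvalues in the right inequality. ∎

**Lemma 2 (Inner products).** Let $\mathcal Y$ be a known set of at most $e^K$ matrices of Frobenius norm at most $\rho$. With $\ell$ Gaussian forward queries to $X$ one can, with probability at least $0.99$, estimate $\langle X,Y\rangle$ for all $Y\in\mathcal Y$ to within $C\|X\|_2\,\rho\sqrt{K/\ell}$.

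*Proof.* Let $s=\rho\sqrt{\ell/K}$. Obtain $Y'$ from $Y$ by deleting all singular values larger than $s$. The deleted values sum to at most $\rho^2/s$, so $|\langle X,Y-Y'\rangle|\le\|X\|_2\,\rho\sqrt{K/\ell}$.

Estimate $\langle X,Y'\rangle$ by $\langle XG,Y'G\rangle/\ell$. The matrix $Q=X^{\mathsf T}Y'$ has $\|Q\|_F\le\|X\|_2\rho$ and $\|Q\|_2\le\|X\|_2s$. Apply Fact 2 with $u=K+6$ and take a union bound. ∎

### 2.3 From Column Spaces to Row Spaces

Define $\omega(\zeta)=\bar\zeta/\zeta$ for complex $\zeta\ne0$, and $\omega(0)=0$. We need one classical result.

**Fact 3** (Macaev; see [GK70, Dav88]). For $1<p<\infty$, the map that keeps only the strictly upper triangular part of a square complex matrix has $S_p\to S_p$ norm at most $Cp^2/(p-1)$, in every dimension.

**Lemma 3.** Let $z_1,\dots,z_n,w_1,\dots,w_r\in\mathbb C$, let $p\ge2$, and let $p'=p/(p-1)$. The map $(X_{ij})\mapsto(\omega(w_j-z_i)X_{ij})$ does not increase the Frobenius norm. Its norms on $S_p$ and $S_{p'}$ are at most $\kappa_p:=Cp^2$, where we take $C\ge1$.

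*Proof.* The first claim holds because $|\omega|\le1$.

For real $a_i,b_j$, consider entrywise multiplication by $\mathbb 1[a_i<b_j]$. Sort all $n+r$ numbers, putting the $b$'s first in ties, and pad $X$ with zeros to a square matrix indexed by the sorted list. The multiplier becomes triangular truncation. Subtracting two such multipliers shows that multiplication by $\operatorname{sgn}(b_j-a_i)$ has norm $O(p)$ on both spaces.

Next, for every $\zeta\neq0$,
$$\frac{\bar\zeta}{|\zeta|}=\frac14\int_0^{2\pi}e^{-\mathrm i\phi}\operatorname{sgn}\big(\operatorname{Re}(e^{-\mathrm i\phi}\zeta)\big)\,d\phi,$$
and the integral vanishes at $\zeta=0$. Entrywise multiplication by this function of $w_j-z_i$ therefore has norm $O(p)$. Applying it twice multiplies by $\omega(w_j-z_i)$. ∎

For $\delta\in(0,1/8]$, set
$$p=4\ln(1/\delta),\qquad\theta=\tfrac12-\tfrac1p,\qquad\Lambda=(\kappa_p/\delta)^{1/\theta}.$$
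Since $1/\theta=2+4/(p-2)$, we have $\delta^{-2}\le\Lambda\le C\delta^{-2}\log^4(1/\delta)$.

If $N=\sum_iz_ix_ix_i^*$ is normal, with orthonormal $x_i\in\mathbb C^n$, write $\omega(w-N)=\sum_i\omega(w-z_i)x_ix_i^*$.

**Lemma 4.** For every real normal $N$ and subspace $U\subseteq\mathbb R^n$, there is a subspace $W=W_\delta(N,U)\subseteq\mathbb R^n$ with $\dim W\le2\Lambda\dim U$ such that
$$\|P_W^\perp\,\omega(w-N)u\|_2\le\delta\|u\|_2$$
for all $w\in\mathbb C$ and all $u$ in the complex span of $U$.

*Proof.* Greedily choose vectors $s_j=\omega(w_j-N)u_j$, with $u_j$ a unit vector in the complex span of $U$, so that each $s_j$ has distance more than $\delta$ from the span of its predecessors. Suppose the process stops after $r$ steps, and let $S=[s_1,\dots,s_r]$.

The triangular QR factor of $S$ has all diagonal entries larger than $\delta$ in modulus. Passing to the diagonal does not increase a Schatten norm, so $\|S\|_{S_{p'}}\ge\delta r^{1/p'}=\delta r^{\theta}\sqrt r$.

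In the eigenbasis of $N$, the matrix $S$ is the image of $[u_1,\dots,u_r]$ under the map of Lemma 3. The latter matrix has rank at most $\dim U$ and Frobenius norm $\sqrt r$. By Hölder's inequality, $\|S\|_{S_{p'}}\le\kappa_p(\dim U)^\theta\sqrt r$.

Together these bounds give $r\le\Lambda\dim U$. Let $W$ be spanned by the real and imaginary parts of the $s_j$. The claimed inequality holds because the process stopped. ∎

**Lemma 5 (Transfer).** Let $W=W_\delta(N,U)$. For every real normal $B$, every matrix $S\in\mathbb R^{n\times n}$ and every subspace $V\subseteq\mathbb R^n$,
$$\|P_V(B-N)P_W^\perp\|_F\le\|P_U^\perp(B-N)-S\|_F+\delta\|B-N\|_F+\kappa_p(\dim V)^\theta\|S\|_{S_p}.$$
In particular, taking $S=0$ and $V=\mathbb R^n$,
$$\|(B-N)P_W^\perp\|_F\le\|P_U^\perp(B-N)\|_F+\delta\|B-N\|_F.\tag{2}$$

*Proof.* Write $B=\sum_jw_jy_jy_j^*$ with orthonormal $y_j$, and let $E=B-N$. Normality gives
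$$x_i^*Ey_j=(w_j-z_i)\,x_i^*y_j,\qquad x_i^*E^{\mathsf T}y_j=\overline{(w_j-z_i)}\,x_i^*y_j.$$
Define $\mathcal J(X)=\sum_{i,j}\omega(w_j-z_i)\,x_ix_i^*Xy_jy_j^*$. Then
$$E^{\mathsf T}=\mathcal J(E)=\mathcal J(P_U^\perp E-S)+\mathcal J(P_UE)+\mathcal J(S).$$
Multiply by $P_W^\perp$ on the left and $P_V$ on the right, and bound the Frobenius norms of the three terms.

The first is at most $\|P_U^\perp E-S\|_F$ by Lemma 3. For the second, note that $\mathcal J(P_UE)y_j=\omega(w_j-N)P_UEy_j$. Applying Lemma 4 for each $j$ and summing squares gives the bound $\delta\|E\|_F$. The third has rank at most $\dim V$ and $S_p$ norm at most $\kappa_p\|S\|_{S_p}$, so Hölder's inequality finishes the proof. ∎

### 2.4 Refining a Coarse Approximation

In this section we are given a normal $N$ and a number $\rho_0>0$ with $\|A-N\|_F\le\rho_0$. Put
$$\rho=2\rho_0+\min_{B\in\mathcal F}\|B-N\|_F,\qquad\mathcal F_0=\{B\in\mathcal F:\|B-N\|_F\le\rho\}.$$
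By the triangle inequality, $\mathrm{OPT}$, $\nu$, $\|B^*-N\|_F$ and $\|A^\natural-N\|_F$ are all at most $\rho$. Also $\rho\le3\rho_0+\mathrm{OPT}$.

Let $\alpha=\delta$ if $A$ is promised to be normal, and $\alpha=1$ otherwise. Set $k=\lceil\alpha\sqrt K/\delta\rceil$ and $j=k/\Lambda$. The number $j$ need not be an integer and may be less than $1$.

**Algorithm 1 (Forward refinement).**

1. Apply Lemma 1 to $A-N$, with $d=k$, $\lambda=\rho^2/k$ and $i=k$. Call the resulting subspace $U$.
2. Let $W_0=W_\delta(N,U)$, and query $A$ on a basis of $W_0$.
3. Apply Lemma 1 to $D=P_U(A-N)P_{W_0}^\perp$, with the same $d,\lambda$ and with $i=\lfloor j\rfloor$. Call the resulting subspace $V$. Note that $V\subseteq U$.
4. Let $X=P_V^\perp(A-N)P_{W_0}^\perp$. Use Lemma 2 with $\ell=\lceil\Lambda k\rceil$ to estimate $\langle X,B-N\rangle$ for every $B\in\mathcal F_0$.
5. For $t=0,\dots,T-1$, where $T=\lceil\delta^{-2}\rceil$:
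   - Define the hidden block $H_t=P_V(A-N)P_{W_t}^\perp$ and the surrogate $A_t=A-H_t$. Then
   $$A_t-N=X+(A-N)P_{W_0}+P_V(A-N)(P_{W_t}-P_{W_0}),$$
   and the last two terms are known.
   - Using the estimates from step 4, choose $B_t\in\mathcal F_0$ to minimize the estimated value of $\|B-N\|_F^2-2\langle A_t-N,B-N\rangle$.
   - Set $W_{t+1}=W_t+(B_t-N)^{\mathsf T}V$, and query $A$ on the new directions.
6. Return the $B_t$ for which $g_t=\|(A-N)(P_{W_{t+1}}-P_{W_t})\|_F$ is smallest.

**Proposition 1.** Algorithm 1 makes $O(\Lambda k)$ forward queries. With probability at least $0.97$, its output satisfies
$$\|A-\tilde B\|_F^2\le\Phi(\mathrm{OPT},\nu)^2+C\delta\rho^2$$
and, if $B^*$ is normal,
$$\|A-\tilde B\|_F^2\le(2+\sqrt2)\,\mathrm{OPT}^2+C\delta\rho^2.$$

*Proof.* We condition on the success of steps 1, 3 and 4.

**Applying the transfer lemma.** Let $S=P_U^\perp(A-N)$. Lemma 1 gives $\|S\|_2^2\le6\rho^2/k$. Hence
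$$\kappa_p\|S\|_{S_p}\le\kappa_p\|S\|_F^{2/p}\|S\|_2^{2\theta}\le3\kappa_p\rho k^{-\theta}=3\delta\rho j^{-\theta}.$$
By Lemma 5, every normal $B$ with $\|B-N\|_F\le\rho$ and every subspace $V'$ satisfy
$$\|P_{V'}(B-N)P_{W_0}^\perp\|_F\le\|P_U^\perp(B-A)\|_F+\delta\rho\big(1+3(\dim V'/j)^\theta\big).\tag{3}$$
Let $\Pi_t(Y)=P_VYP_{W_t}^\perp$, an orthogonal projection on the space of matrices. Since $\dim V\le j$ and $W_t\supseteq W_0$, every such $B$ satisfies
$$\|\Pi_t(B-N)\|_F\le\|P_U^\perp(B-A)\|_F+4\delta\rho.\tag{4}$$

**Accuracy of the estimates.** Let $i=\lfloor j\rfloor+1$. We always have $\sigma_i(D)\le\rho/\sqrt j$.

If $A$ is normal, apply (3) with $B=A$ and with $V'$ spanned by the top $i$ left singular vectors of $(A-N)P_{W_0}^\perp$. (If $i>n$, then $\sigma_i(D)=0$.) As $i>j$ and $\theta<1/2$, this gives $\sqrt i\,\sigma_i(D)\le4\delta\rho\sqrt{i/j}$. So in both cases $\sigma_i(D)\le4\alpha\rho/\sqrt j$.

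Now $X=SP_{W_0}^\perp+P_V^\perp D$ and $\rho/\sqrt k\le\delta\rho/\sqrt j$. Lemma 1 therefore gives $\|X\|_2\le C\alpha\rho/\sqrt j$. Since $j\ell\ge k^2$, the errors in step 4 are at most $C\alpha\rho^2\sqrt K/k\le C\delta\rho^2$.

The quantity estimated in step 5 differs from $\|A_t-B\|_F^2$ by a term independent of $B$. Since $B^*\in\mathcal F_0$, for every $t$ we get
$$\|A_t-B_t\|_F^2\le\|A_t-B^*\|_F^2+C\delta\rho^2.\tag{5}$$

**Error of the output.** Fix the index $t$ returned in step 6, and write
$$x=\|A_t-B^*\|_F,\qquad h=\|H_t\|_F.$$
Both are $O(\rho)$. Because $\Pi_t(A_t-N)=0$, every matrix $B$ satisfies
$$\|A-B\|_F^2=\|A_t-B\|_F^2+h^2-2\langle H_t,B-N\rangle.\tag{6}$$

The projectors $P_{W_{s+1}}-P_{W_s}$ are mutually orthogonal, so $\sum_sg_s^2\le\rho^2$ and $g_t\le\delta\rho$. The rows of $P_V(B_t-N)$ lie in $W_{t+1}$. Thus
$$|\langle H_t,B_t-N\rangle|\le\|H_tP_{W_{t+1}}\|_F\,\rho\le g_t\,\rho\le\delta\rho^2.$$
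Combining this with (5) and (6),
$$\|A-\tilde B\|_F^2\le x^2+h^2+C\delta\rho^2.\tag{7}$$

**General families.** Apply (4) to $A^\natural$ and use $V\subseteq U$:
$$\begin{aligned}h&\le\|\Pi_t(A-A^\natural)\|_F+\|\Pi_t(A^\natural-N)\|_F\\&\le\|P_U(A-A^\natural)\|_F+\|P_U^\perp(A-A^\natural)\|_F+4\delta\rho\ \le\ \sqrt2\,\nu+4\delta\rho.\end{aligned}$$
Also $x\le\mathrm{OPT}+h$. Substituting into (7) proves the first bound.

**Normal families.** Let $y=\|\Pi_t(B^*-N)\|_F$ and $v=\|P_U^\perp(B^*-A)\|_F$. These are the norms of $\Pi_t(B^*-A_t)$ and $P_U^\perp(B^*-A_t)$, which are orthogonal pieces of $B^*-A_t$. So $y^2+v^2\le x^2$.

If $B^*$ is normal, (4) gives $y\le v+4\delta\rho$. Therefore $2y\le y+v+4\delta\rho\le\sqrt2\,x+4\delta\rho$. Now (6) with $B=B^*$ yields
$$\mathrm{OPT}^2\ge x^2+h^2-2hy\ge x^2+h^2-\sqrt2\,xh-C\delta\rho^2\ge\Big(1-\tfrac1{\sqrt2}\Big)(x^2+h^2)-C\delta\rho^2.$$
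Since $(1-1/\sqrt2)^{-1}=2+\sqrt2$, the second bound follows from (7).

**Query complexity.** A product with $A-N$, $D$ or $X$ costs one forward query. Steps 1 and 3 cost $O(k)$, steps 2 and 4 cost $O(\Lambda k)$, and step 5 costs at most $Tj\le2k$. ∎

### 2.5 Finding a Coarse Approximation

We start with the member of $\mathcal F$ that best fits a short sketch. Its error can be far larger than $\mathrm{OPT}$, but only in a few directions. We remove that error one scale at a time using (2). A determinant bound controls the total cost over all scales.

**Proposition 2.** There is an algorithm making $O(\sqrt K)$ forward queries with the following guarantee. If $\mathrm{OPT}=0$, it identifies $A$ almost surely. Otherwise, with probability at least $0.96$, it returns a normal $N$ and a number $\rho_0\geq0$ with
$$\|A-N\|_F\le\rho_0\le C(\mathrm{OPT}+\nu).$$

*Proof.* In this proof $k=\lceil\sqrt K\rceil$.

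**An initial candidate.** Draw $G$ with $k$ columns, and let $M\in\mathcal F$ minimize $\|(A-M)G\|_F$. Almost surely, a candidate has zero residual only if it equals $A$. This handles $\mathrm{OPT}=0$.

Otherwise put $E=A-M$ and $\lambda=\mathrm{OPT}^2/k$. The number $\lambda$ is used only in the analysis. By Markov's inequality applied to $B^*$, with probability at least $0.99$ we have $\|EG\|_F^2\le100k\,\mathrm{OPT}^2=100k^2\lambda$.

For any fixed matrix $R$, a Gaussian integral gives
$$\mathbb E\Big[\det(I+RR^{\mathsf T}/\lambda)^{k/2}\,e^{-\|RG\|_F^2/(2\lambda)}\Big]=1.$$
Sum over $R=A-B$ for $B\in\mathcal F$. With probability at least $0.99$, the sum, and hence the term for $M$, is at most $100e^K$. Taking logarithms,
$$\sum_i\ln\big(1+\sigma_i(E)^2/\lambda\big)\le\frac2k\,(50k^2+K+5)\le112k.\tag{8}$$

**Column spaces at every scale.** Since $s/(1+s)\le\ln(1+s)$, Lemma 1 applies to $E$ with $d=112k$. Let $Y$ be the resulting sketch, and assume (1). Let $U(\mu)$ be spanned by the left singular vectors of $Y$ with squared singular value greater than $\mu$.

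For $\mu\ge\lambda$, Lemma 1 gives $\|P_{U(\mu)}^\perp E\|_2^2\le4\mu$. Using (8) and $\min(s,1)\le2\ln(1+s)$,
$$\|P_{U(\mu)}^\perp E\|_F^2\le\sum_i\min(\sigma_i(E)^2,4\mu)\le4\mu\sum_i\min(\sigma_i(E)^2/\lambda,1)\le900k\mu.\tag{9}$$

Set $\mu_t=4^{-t}\|Y\|_2^2$, $U_t=U(\mu_t)$ and $r_t=30\sqrt{k\mu_t}$. Let $t_*$ be the last index with $\mu_t\ge\lambda$, or $0$ if there is none.

The $i$th singular vector of $Y$ lies in one of $U_1,\dots,U_{t_*}$ only if $\sigma_i(Y)^2>\lambda$. It then lies in at most $1+\log_4(\sigma_i(Y)^2/\lambda)$ of them. For such $i$, (1) implies $\sigma_i(E)^2\ge\sigma_i(Y)^2/3$, so this count is at most $C\ln(1+\sigma_i(E)^2/\lambda)$. By (8), there is a universal $C_1$ with
$$\sum_{t=1}^{t_*}\dim U_t\le C_1k.\tag{10}$$

**Reducing the error.** Set $Z_0=M$. For $t=1,2,\dots$, as long as $\sum_{s\le t}\dim U_s\le C_1k$, do the following.

- Choose a normal $N_t$ minimizing $f_t(N')=\|P_{U_t}^\perp(N'-M)\|_F+\frac18\|N'-Z_{t-1}\|_F$. A minimizer exists because the normal matrices form a closed set and $f_t$ is coercive.
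- Query $A$ on a basis of $W=W_{1/8}(N_t,U_t)$, and set $Z_t=N_t+(A-N_t)P_W$.

This costs $O(k)$ queries in total. There are at most $C_1k$ rounds, since $U_t\ne\{0\}$ for $t\ge1$. By (10), the loop reaches $t_*$.

Let $e_t=\|A-Z_t\|_F$. For $1\le t\le t_*$, use (2) with $B=A^\natural$, then the triangle inequality, then (9):
$$\begin{aligned}e_t=\|(A-N_t)P_W^\perp\|_F&\le\nu+\|P_{U_t}^\perp(A^\natural-N_t)\|_F+\tfrac18\|A^\natural-N_t\|_F\\&\le\nu+f_t(A^\natural)+f_t(N_t)\ \le\ \nu+2f_t(A^\natural)\\&\le\tfrac14e_{t-1}+2r_t+\tfrac{13}4\nu.\end{aligned}\tag{11}$$

If $\mu_0\ge\lambda$, then $U_0=\{0\}$ and (9) give $e_0\le r_0$. Since $r_{t-1}=2r_t$, induction gives $e_t\le4r_t+6\nu$ for $t\le t_*$. Also $\mu_{t_*}<4\lambda$, so $r_{t_*}\le60\,\mathrm{OPT}$. If instead $\mu_0<\lambda$, then (9) with $\mu=\lambda$ gives $e_0\le30\,\mathrm{OPT}$. In both cases $e_{t_*}\le C(\mathrm{OPT}+\nu)$.

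**Selecting an iterate.** Apply Fact 2 with $Q=(A-Z_t)^{\mathsf T}(A-Z_t)$. A fresh sketch with $O(k)$ columns estimates every $e_t$ within a factor of $2$, with probability at least $0.99$. Let $Z$ be the iterate with the smallest estimate, and let $r$ be twice that estimate. Then $\|A-Z\|_F\le r\le4e_{t_*}$.

Return a normal matrix $N$ nearest to $Z$, together with $\rho_0=r+\|Z-N\|_F$. Since $\|Z-N\|_F\le r+\nu$, the claim follows. ∎

**Proof of Theorem 1 (adaptive queries).** Run the algorithm of Proposition 2. If it identifies $A$, or returns $\rho_0=0$, then $A$ is known and we output an optimal member. Otherwise run Algorithm 1. Both stages succeed with probability at least $0.93$.

We then have $\rho\le C(\mathrm{OPT}+\nu)\le C\,\Phi(\mathrm{OPT},\nu)$. For a normal family, $\nu\le\mathrm{OPT}$ and so $\rho\le C\,\mathrm{OPT}$. Taking $\delta$ to be a small constant times $\epsilon$ in Proposition 1 gives both guarantees. The number of queries is $O(\Lambda k)=O(\alpha\sqrt K\,\delta^{-3}\log^4(1/\delta))$. For normal $A$ we have $\alpha=\delta$ and $\Phi(\mathrm{OPT},0)=\mathrm{OPT}$. ∎

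### 2.6 Gaussian Queries Suffice

It remains to prove the last sentence of Theorem 1. For a fixed matrix $R$ and subspace $W$, a second-moment computation gives
$$\mathbb E\,\|RGG^{\mathsf T}P_W/\ell-RP_W\|_F^2\le(\dim W+1)\|R\|_F^2/\ell.\tag{12}$$
We use this estimator, with fresh $G$, wherever the algorithms query a chosen subspace.

**Coarse stage.** In round $t$, take $R=A-N_t$ and $\ell=C\dim U_t$, so that the expected error is at most $\|A-N_t\|_F/100$. For $t\le t_*$,
$$\|A-N_t\|_F\le e_{t-1}+8f_t(A^\natural)\le2e_{t-1}+8r_t+9\nu.$$
Condition on the first two sketches, which fix $t_*$ and the $r_t$. Then (11) becomes $\mathbb Ee_t\le0.27\,\mathbb Ee_{t-1}+3r_t+4\nu$. Hence $\mathbb Ee_t\le7r_t+6\nu$ for $1\le t\le t_*$. Markov's inequality gives $e_{t_*}\le C(\mathrm{OPT}+\nu)$ with probability at least $0.99$.

**Refinement stage.** Use $\alpha=1$. In place of step 3, let $V\subseteq U$ be the subspace given by the sketch of step 1 with $i=\lfloor j\rfloor$. Redefine $X=P_V^\perp(A-N)$. Lemma 1 still gives $\|X\|_2\le C\rho/\sqrt j$, and now $A_t-N=X+P_V(A-N)P_{W_t}$.

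For each $t\le T$, estimate $(A-N)P_{W_t}$ using (12) with $\ell=\lceil100(T+1)(\dim W_t+1)/\delta^2\rceil$. With probability at least $0.99$, all these estimates have error at most $\delta\rho$. This changes each score in step 5 by at most $2\delta\rho^2$ and each $g_t$ by at most $2\delta\rho$. So (5) and (7) hold with larger constants, and the rest of the proof is unchanged.

The total failure probability is at most $0.08$. Every query is now an independent Gaussian vector, and their number is bounded in advance by $\sqrt K\cdot\mathrm{poly}(1/\epsilon)$. They can therefore all be issued at the start. ∎

## 3 Linear Families via Covering

**Proof of Corollary 2.** By Fact 2, $O(1)$ queries give a number $R$ with $\|A\|_F\le R\le4\|A\|_F$, with probability at least $0.99$. The best approximation from $\mathcal L$ is an orthogonal projection of $A$, so it has norm at most $R$.

Let $\mathcal F$ be a $(\beta R/8)$-net of the radius-$R$ ball in $\mathcal L$, of size at most $(24/\beta)^q$. Its optimal error exceeds that of $\mathcal L$ by at most $\beta\|A\|_F/2$. Apply the normal-target case of Theorem 1, whose proof gives success probability $0.93$. ∎

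## 4 Lower Bound

The upper bound loses accuracy in one unread block. We show that this loss is necessary by placing the whole target in such a block.

Fix $\xi\in(0,1/2)$, let $L=\lceil100/\xi^2\rceil$, and put $k=L(t+1)$ and $d=L(m+1)$. Let $\Theta$ be uniform on the Frobenius unit sphere of $\mathbb R^{k\times d}$.

**Lemma 6.** Suppose an algorithm makes at most $m$ forward and $t$ transposed queries to $\Theta$, and outputs a matrix $\Xi$ with $\|\Xi\|_F=1$. Then $\langle\Theta,\Xi\rangle\le\xi$ with probability at least $9/10$.

*Proof.* Fix the algorithm's random choices. The answers so far specify the projection of $\Theta$ onto a subspace $\mathcal S$ of $\mathbb R^{k\times d}$. A forward query $x$ adds $\{ux^{\mathsf T}:u\in\mathbb R^k\}$ to $\mathcal S$, and a transposed query $y$ adds $\{yv^{\mathsf T}:v\in\mathbb R^d\}$. Treat the output as a last query that adds $\Xi$. At all times,
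$$\dim\mathcal S\le mk+td+1\le3kd/L\le kd/2.$$

Conditioned on the answers, the component of $\Theta$ in $\mathcal S^\perp$ is uniform on a sphere of radius at most $1$. This follows by induction: the next subspace is determined by past answers, and fixing some coordinates of a uniform point on a sphere leaves the others uniform on a smaller sphere.

A step that adds $r$ dimensions therefore increases $\|P_{\mathcal S}\Theta\|_F^2$ by at most $2r/(kd)$ in conditional expectation. Summing over steps gives $\mathbb E\langle\Theta,\Xi\rangle^2\le6/L\le0.06\,\xi^2$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Let $\mathcal C$ be a $\xi$-net of the unit sphere with $|\mathcal C|\le(3/\xi)^{kd}$. Then $\ln|\mathcal C|\le L^2\ln(3/\xi)\,(m+1)(t+1)$. Set $n=k+d$, and for $\Xi\in\mathbb R^{k\times d}$ write
$$\widehat\Xi=\begin{pmatrix}0&\Xi\\0&0\end{pmatrix}\in\mathbb R^{n\times n}.$$
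Each family below is indexed by $\mathcal C$, and each query to $A$ can be answered with one query of the same kind to $\Theta$. By Lemma 6, with probability at least $9/10$ the index $\Xi$ of the output has $\langle\Theta,\Xi\rangle\le\xi$. We work on this event.

**General families.** Take $\xi$ small enough that $s:=a+\sqrt2\,b(1-\xi)\ge\sqrt2\,b$. Let
$$A=\sqrt2\,b\,\widehat\Theta,\qquad\mathcal F=\{s\,\widehat\Xi:\Xi\in\mathcal C\}.$$
Comparing $A$ with its symmetric part gives $\nu\le\|A-A^{\mathsf T}\|_F/2=b$. The net point nearest to $\Theta$ gives $\mathrm{OPT}\le\sqrt2\,b\xi+(s-\sqrt2\,b)=a$. On the other hand,
$$\|A-\tilde B\|_F^2\ge2b^2+s^2-2\sqrt2\,bs\xi.$$
The right side tends to $\Phi(a,b)^2$ as $\xi\to0$. Choosing $\xi$ in terms of $a/b$ and $\eta$ proves the first statement.

**Symmetric families.** Let
$$A=\widehat\Theta,\qquad\mathcal F=\{(\widehat\Xi+\widehat\Xi^{\mathsf T})/\sqrt2:\Xi\in\mathcal C\}.$$
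The member indexed by $\Xi$ has squared error $2-\sqrt2\,\langle\Theta,\Xi\rangle$. Hence
$$0<\mathrm{OPT}^2\le2-\sqrt2\,(1-\xi^2/2),\qquad\|A-\tilde B\|_F^2\ge2-\sqrt2\,\xi.$$
As $\xi\to0$, the ratio of these bounds tends to $2/(2-\sqrt2)=\gamma_*^2$.

**Orthogonal families.** The skew-symmetric matrices $S_\Xi=(\widehat\Xi-\widehat\Xi^{\mathsf T})/\sqrt2$ are at the same distances from $\widehat\Theta$ as the symmetric matrices above. Take $A=I+\xi\widehat\Theta$ and the orthogonal family $\mathcal F=\{\exp(\xi S_\Xi):\Xi\in\mathcal C\}$. Since $\|\exp(\xi S_\Xi)-I-\xi S_\Xi\|_F\le\xi^2$, every distance, divided by $\xi$, is within $\xi$ of its previous value. The limiting ratio is unchanged. ∎

**Proof of Corollary 1.** For $\gamma<\gamma_*$, combine Theorem 2 at $t=0$ with the $O(\log|\mathcal F|/\epsilon^2)$ forward query algorithm for factor $1+\epsilon$ in [AAC+25, Claim 1].

For $\gamma>\gamma_*$, the upper bound is Theorem 1. The lower bound is that of [AAC+25, Theorem 2], and Lemma 6 confirms that it holds for symmetric families. Take $t=m$, $A=\widehat\Theta+\widehat\Theta^{\mathsf T}$ and $\mathcal F=\{\widehat\Xi+\widehat\Xi^{\mathsf T}:\Xi\in\mathcal C\}$. A query to $A$ amounts to one query of each kind to $\Theta$. Here $\mathrm{OPT}^2\le2\xi^2$, while after $m$ queries the squared error is at least $4-4\xi$ with probability $9/10$. For small fixed $\xi$ this rules out factor $\gamma$, and $\log|\mathcal F|=O((m+1)^2)$. ∎

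The last instance has a symmetric target. So the dependence on $|\mathcal F|$ is optimal in every part of Theorem 1.

**Application to Well-Conditioned Eigenvectors.** Exact normality cannot be weakened to a bound on the eigenvector condition number. Take the first instance of Theorem 2 with $a/b$ small, so that $\Phi(a,b)/a$ is as large as desired. Apply $X\mapsto\operatorname{diag}(1,\dots,n)+\tau X$ to the target and to all candidates. This preserves approximation factors and query counts.

For small $\tau>0$, all the resulting matrices have distinct real eigenvalues and an eigenvector matrix of condition number at most $1+\eta$. Thus every fixed approximation factor still requires $\Omega(\log|\mathcal F|)$ forward queries under that promise.

## 5 Open Problems

Corollary 1 does not determine the complexity at $\gamma=\gamma_*$. We also do not know the optimal dependence on $\epsilon$ in Theorem 1, or whether transposed queries can improve that dependence for normal targets.

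Our algorithms optimize over the normal matrices and search through $\mathcal F$. It would be useful to match Corollary 2 in polynomial time, even just for orthogonal targets.
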